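\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Characterization of Clustering Preserving Transformations for $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
K{\l}opotek showed that contracting a subset of a cluster towards its own centroid preserves an optimal $k$-means partition.
This note determines all ways of moving a subset of a cluster that have this property in every Euclidean dataset.
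They are exactly those that do not increase the sum, over the subset, of any maximum of $k$ affine functions.
For every $k\ge2$ this class is strictly larger than the one given by the convex order criterion of Jourdain and Pag\`es.
If the datasets are confined to $\R^d$, the same characterization holds if and only if $d=1$ or $k\le d+1$.
\end{abstract}

\section{Introduction}

This note asks how a part of a $k$-means cluster can be moved, without looking at the remaining data, so that the optimal partition is certain to stay optimal. Such transformations were proposed in \cite{Klopotek:note} for two purposes:
\begin{itemize}
\item producing test instances whose optimal partition is known,
\item masking individual records while retaining the clustering.
\end{itemize}
Earlier results give sufficient conditions. We give a weaker sufficient condition and prove that it is also necessary.

A \emph{dataset} $X$ is a finite indexed family of points in $\R^d$, with repetitions allowed. A partition $\Gamma$ of its indices into $k$ non-empty clusters has the cost
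\[
Q_X(\Gamma)=\sum_{T\in\Gamma}\sum_{x\in T}\|x-\mu(T)\|^2 ,
\]
where $\mu(T)$ is the centroid of $T$. It is \emph{optimal} if no partition into $k$ clusters costs less.

Kleinberg's consistency axiom \cite{Kleinberg} demands that a clustering survive whenever distances inside clusters shrink and distances between clusters grow. Optimal $k$-means partitions do not obey it. As a substitute, \cite[Theorem 34]{Klopotek:continuous} proves that they survive the contraction of a whole cluster towards its centroid. The following terminology is convenient for stating the stronger results.

\begin{definition}
Let $P=(x_1,\dots,x_m)$ and $P'=(x'_1,\dots,x'_m)$ be families of points in $\R^d$. For a dataset $X$ containing $P$, let $X'$ be obtained by moving each $x_i$ to $x_i'$. The replacement $P\to P'$ is \emph{$k$-preserving in $\R^d$} if, for every such $X\subset\R^d$, every optimal partition of $X$ into $k$ clusters that has $P$ inside one cluster is also optimal for $X'$.
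\end{definition}

\begin{theorem}[K{\l}opotek \cite{Klopotek:note}]\label{thm:centric}
For $0\le\lambda\le1$, the \emph{centric set transform} $x_i'=\mu(P)+\lambda(x_i-\mu(P))$ is $k$-preserving for every $k$.
\end{theorem}

For a function $f$ on $\R^d$ put
\[
\Delta(f)=\sum_{i=1}^m f(x_i')-\sum_{i=1}^m f(x_i).
\]
The \emph{convex order} $P'\preceq_{\rm cx}P$ means that $\Delta(f)\le0$ for all convex $f$. By Jensen's inequality it holds when $P'$ is the image of $P$ under a doubly stochastic matrix, and in particular for a centric set transform. The strongest earlier result known to us comes from quantization theory. For datasets it yields the following.

\begin{theorem}[Jourdain and Pag\`es {\cite[Corollary 1.2]{JP}}]\label{thm:JP}
If $P'\preceq_{\rm cx}P$, then $P\to P'$ is $k$-preserving for every $k$.
\end{theorem}

The exact condition turns out to depend on $k$.

\begin{definition}
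We write $P'\preceq_kP$ if $\Delta(\phi)\le0$ for every function $\phi$ that is a maximum of at most $k$ affine functions.
\end{definition}

Section \ref{sec:related} reviews earlier work. Section \ref{sec:main} states and proves the characterization. Section \ref{sec:examples} gives examples, including preserving replacements that Theorems \ref{thm:centric} and \ref{thm:JP} do not cover. Section \ref{sec:final} describes what remains open.

\section{Related Work}\label{sec:related}

K{\l}opotek and K{\l}opotek \cite{Klopotek:continuous} proved the case $k=2$ of Theorem \ref{thm:centric}. They also studied gravitational and motion consistency. K{\l}opotek \cite{Klopotek:gaps} reconciled $k$-means with Kleinberg's axiom on well separated data. These latter results impose conditions on distances between clusters, so they depend on data outside $P$.

Jourdain and Pag\`es \cite{JP} work with probability measures of finite second moment. They show that an optimal quadratic quantizer of a measure stays optimal for every measure lying, in the convex order, between that measure and its quantization. The link between optimal partitions and this order appears earlier in P\"otzelberger and Strasser \cite{PS}.

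The relation $\preceq_k$ is the version for point families of Blackwell's comparison of experiments in $k$-decision problems \cite{Blackwell}. For $k=2$ it is the lift zonoid order of Koshevoy and Mosler \cite{KM}. These orders are known to be weaker than the convex order. The sufficiency of $\preceq_k$ is a short step beyond Theorem \ref{thm:JP}. Our main contributions are its necessity and the exact range of dimensions in which necessity holds.

The proofs borrow several familiar ideas. Deleting one center and inserting another is the basic move of local search \cite{Kanungo}. The gain from reassigning boundary points and then recentering underlies Hartigan's method \cite{TV}. Our use of one extra dimension parallels the representation of power diagrams as sections of Voronoi diagrams; see \cite{Aurenhammer} for these diagrams. Lemma \ref{lem:rigid} is a quantitative use of the extremality of certain polyhedral convex functions, studied by Johansen \cite{Johansen}.

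\section{The Clustering Preserving Transformations}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $k\ge2$, and let $P,P'$ be families of equal size in $\R^d$.
\begin{enumerate}
\item[(a)] If $P'\preceq_kP$, then $P\to P'$ is $k$-preserving in $\R^d$. Moreover, if the partition was the unique optimum, it remains the unique optimum.
\item[(b)] Suppose that $k\le d+1$, or that $d=1$, or that $P$ lies in an affine hyperplane. If $P\to P'$ is $k$-preserving in $\R^d$, then $P'\preceq_kP$.
\end{enumerate}
The restriction in (b) is sharp:
\begin{enumerate}
\item[(c)] For every $d\ge2$ there is a replacement $P\to P'$ that is $k$-preserving in $\R^d$ for all $k$, although $P'\not\preceq_{k}P$ for every $k\ge d+2$.
\end{enumerate}
\end{theorem}

The relation $\preceq_k$ does not change when $\R^d$ is embedded in a larger space, and $\R^d$ is a hyperplane of $\R^{d+1}$. So (a) and (b) give a characterization with no restriction on $k$ or $d$.

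\begin{corollary}\label{cor:all}
For $k\ge2$ and $P,P'\subset\R^d$ of equal size, the following are equivalent:
\begin{enumerate}
\item[(i)] $P'\preceq_kP$;
\item[(ii)] $P\to P'$ is $k$-preserving in $\R^D$ for every $D\ge d$;
\item[(iii)] $P\to P'$ is $k$-preserving in $\R^{d+1}$.
\end{enumerate}
\end{corollary}

We first fix some notation. For a finitely supported positive measure $\nu$ and a finite non-empty set $C$ of centers, let
\[
F_\nu(C)=\int\dist(x,C)^2\,d\nu(x).
\]
Call $C$ an \emph{optimal set} if it minimizes $F_\nu$ among sets of at most $k$ points. A dataset is identified with its counting measure, and then $\min F_X=\min Q_X$. Voronoi cells are taken to be closed.

We use the following standard facts \cite[Theorems 4.1 and 4.2]{GL}. Suppose that $\nu$ has more than $k$ support points and $C$ is optimal. Then $|C|=k$, and every support point has a unique nearest center. Each center is nearest to a set of positive mass and is the centroid of that set. Consequently, if a dataset occupies more than $k$ locations, its optimal partitions are exactly the nearest-center partitions of its optimal sets.

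Finally, put $\ell_c(x)=2\ip cx-\|c\|^2$ and $\phi_C=\max_{c\in C}\ell_c$, so that
\begin{equation}\label{eq:phi}
\dist(x,C)^2=\|x\|^2-\phi_C(x).
\end{equation}

\subsection*{Proof of part (a)}

The relation $P'\preceq_2P$ has two immediate consequences. Testing with $\pm\ell$ shows that $\Delta$ vanishes on affine functions $\ell$. Testing with $\max(0,\ell)$, where $\ell\le0$ on $P$, shows that $P'\subset\conv P$.

Let $\Gamma$ have $P$ inside one cluster. Whenever $\Delta$ vanishes on affine functions, the centroids of $\Gamma$ do not move, and so $Q_{X'}(\Gamma)-Q_X(\Gamma)=\Delta(\|\cdot\|^2)$. By \eqref{eq:phi}, every $C$ then satisfies
\begin{equation}\label{eq:gap}
F_{X'}(C)-Q_{X'}(\Gamma)=F_X(C)-Q_X(\Gamma)-\Delta(\phi_C).
\end{equation}
If $\Gamma$ is optimal for $X$ and $|C|\le k$, the right side is non-negative. Hence $\Gamma$ is optimal for $X'$.

Now let $\Gamma$ be the unique optimum for $X$, with set of centroids $M$. If all points of $P$ coincide, then $P'=P$. Otherwise $Q_X(\Gamma)>0$, so $X$ occupies more than $k$ locations and $M$ is its only optimal set. By \eqref{eq:gap}, every optimal set for $X'$ is optimal for $X$, so it equals $M$. Since $P'\subset\conv P$, each point of $X'$ is strictly closer to its own centroid in $\Gamma$ than to any other. Thus $\Gamma$ is the only optimal partition of $X'$. \qed

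\subsection*{Proof of part (b)}

We surround $P$ with data having two nearly tied solutions. In one of them $P$ lies within a single Voronoi cell. In the other, the cells cut $P$ according to a prescribed maximum of affine functions.

\begin{lemma}\label{lem:tie}
Let $a_1,\dots,a_r$ be distinct unit vectors in $\R^d$, where $2\le r\le k$, numbered so that $a_1,a_2$ is a closest pair. Let $\phi(x)=\max_{j\le r}(\ip{a_j}x+\beta_j)$ with $\beta_j\in\R$, and let $v=\sum_i(x_i'-x_i)$. If $P\to P'$ is $k$-preserving in $\R^d$, then
\[
\Delta(\phi)\le\ip{a_1}v .
\]
\end{lemma}

\begin{proof}
Suppose that $\Delta(\phi)>\ip{a_1}v$. For $r<j\le k$ put $a_j=3ja_1$ and $\beta_j=0$. Then $a_1,a_2$ is a closest pair among $a_1,\dots,a_k$. Recall that merging two groups of weights $w,w'$, with centroids at distance $\rho$, raises the cost by
\begin{equation}\label{eq:ward}
\frac{ww'}{w+w'}\,\rho^2 .
\end{equation}

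\emph{Step 1: an exact tie.}
Given points $c_1,\dots,c_k$ and a positive integer $q$, put $\tau=1/(2q+1)$ and $e=c_2-c_1$. Define $k+1$ \emph{sites}
\[
b_2=c_2+\tau e,\qquad b_j=c_j\quad(j\ne2),\qquad z=\tfrac12(b_1+b_2).
\]
Give each $b_j$ weight $q$ and give $z$ weight $1$. A partition of the sites into $k$ clusters merges exactly one pair. The merges $\{z,b_2\}$ and $\{z,b_1\}$ have equal cost. Since $1+\tau=(2q+2)/(2q+1)$, the first has the centroids $C=\{c_1,\dots,c_k\}$. The second has the centroids
\[
\mu_1=c_1+\tau e,\qquad \mu_2=c_2+\tau e,\qquad \mu_j=c_j\quad(j\ge3).
\]

First take $c_j=a_j$ and let $q\to\infty$. The cost of these two merges tends to $\|e\|^2/4$. For $j\ge3$ the cost of $\{z,b_j\}$ tends to $\|a_j-(a_1+a_2)/2\|^2$, which is at least $3\|e\|^2/4$ by the parallelogram law. The cost of $\{b_i,b_j\}$ tends to infinity. Fix $q$ so large that $\{z,b_1\}$ and $\{z,b_2\}$ are strictly cheaper than all other merges, and that
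\[
\Delta(\phi)>\ip av,\qquad\text{where } a=(1-\tau)a_1+\tau a_2 .
\]

\emph{Step 2: the scale.}
Now take $c_j=(L-\beta_j)a_j$ and let $L\to\infty$. Since $c_j/L\to a_j$, for large $L$ the sites are distinct and the same two merges are strictly the cheapest. For $x$ in $P$ or $P'$ we have
\begin{align*}
\dist(x,C)^2&=L^2-2L\phi(x)+O(1),\\
\|x-\mu_1\|^2&=\|\mu_1\|^2-2L\ip ax+O(1).
\end{align*}
So the function $g(x)=\|x-\mu_1\|^2-\dist(x,C)^2$ satisfies
\[
\Delta(g)=2L\bigl(\Delta(\phi)-\ip av\bigr)+O(1).
\]
Also $\|\mu_1\|/L\to\|a\|<1$, whereas $\lim\|\mu_j\|/L\ge1$ for $j\ge2$. Fix $L$ so large that, in addition, $\Delta(g)>0$ and each $x_i$ is strictly closer to $\mu_1$ than to any other $\mu_j$. Choose $\theta$ with
\begin{equation}\label{eq:theta}
\sum_i g(x_i)<\theta<\sum_i g(x_i').
\end{equation}

\emph{Step 3: the dataset.}
Choose a vector $u$ with $\frac{2q}{q+1}\ip u{b_1-b_2}=\theta$. Let $X_N$ consist of $P$, of $qN$ copies of each $b_j$, and of $N$ copies of $z_N=z+u/N$. Let $A_N$ be the cost of merging the copies of $z_N$ with those of $b_1$. By \eqref{eq:ward}, merging them with the copies of $b_2$ costs exactly $A_N+\theta$.

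For large $N$ the dataset occupies more than $k$ locations, so an optimal partition does not separate coincident points. It is therefore an assignment of the $k+1$ sites and the $m$ points of $P$ to $k$ clusters. The number of such assignments does not depend on $N$. For each of them, \eqref{eq:ward} gives the limit of its cost minus $A_N$ as $N\to\infty$:
\begin{itemize}
\item If some cluster contains a pair of sites other than $\{z_N,b_1\}$ and $\{z_N,b_2\}$, the limit is $+\infty$.
\item If $\{z_N,b_1\}$ is the only merged pair and $x_i$ is placed with $b_{j(i)}$, the limit is $\sum_i\|x_i-\mu_{j(i)}\|^2$.
\item If $\{z_N,b_2\}$ is the only merged pair and $x_i$ is placed with $b_{j(i)}$, the limit is $\theta+\sum_i\|x_i-c_{j(i)}\|^2$.
\end{itemize}
Let $\Gamma$ be the assignment of the second kind with all $j(i)=1$. By the choice of $L$ and the left inequality in \eqref{eq:theta}, it has strictly the smallest limit. So for large $N$ it is the unique optimal partition of $X_N$, and it has $P$ inside one cluster.

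The same limits hold for $X_N'$ with $x_i'$ in place of $x_i$. By the right inequality in \eqref{eq:theta}, for large $N$ an assignment of the third kind is strictly cheaper than $\Gamma$ on $X_N'$. Thus $P\to P'$ is not $k$-preserving.
\end{proof}

Let $P\to P'$ be $k$-preserving in $\R^d$. If $v\ne0$, apply Lemma \ref{lem:tie} with $r=2$, $a_2=-a_1=v/\|v\|$, $\beta_1=0$, and $\beta_2$ so large that the second affine function is the larger one on $P$ and $P'$. This gives $\|v\|\le-\|v\|$, which is impossible. So $v=0$, and $\Delta$ vanishes on affine functions.

We may therefore subtract a linear function from $\phi$, or multiply $\phi$ by a positive number, without changing the sign of $\Delta(\phi)$. Among affine pieces with equal gradients only the largest matters. Hence Lemma \ref{lem:tie} gives:
\begin{quote}
$(*)$ $\Delta(\phi)\le0$ whenever $\phi$ is a maximum of at most $k$ affine functions whose gradients lie on a common sphere.
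\end{quote}
Any $d+1$ or fewer gradients become affinely independent after an arbitrarily small perturbation, and then they lie on a sphere. By continuity,
\begin{equation}\label{eq:always}
P'\preceq_{\min(k,d+1)}P .
\end{equation}
This settles the case $k\le d+1$. It also shows that $P'\preceq_2P$ in every case.

If $d=1$, every maximum of finitely many affine functions is an affine function plus a non-negative combination of functions $\max(0,x-s)$. So $P'\preceq_2P$ implies $P'\preceq_kP$.

Finally, let $P$ lie in the hyperplane $\{h=0\}$, where $h$ is affine and non-constant. Then so does $P'\subset\conv P$. Given affine functions $f_1,\dots,f_k$, take $R>\max_j\|\nabla f_j\|$ and choose $t_j\in\R$ with $\|\nabla(f_j+t_jh)\|=R$. Replacing $f_j$ by $f_j+t_jh$ changes no value on $P$ or $P'$. So $(*)$ gives $\Delta(\max_jf_j)\le0$. \qed

\medskip
All comparisons in Step 3 are strict, so the added points can be perturbed to be distinct. Thus (b) does not rely on repeated points outside $P$, nor on datasets with several optimal partitions.

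\subsection*{Proof of part (c)}

We first show that, in fixed dimension, a cell of one optimal set cannot contain two distant, very tight pairs of centers of another optimal set. We then build a replacement that can favor a competing set of centers only if that set contains such pairs.

For $c\in C$ write $s_C(c)=\dist(c,C\setminus\{c\})$.

\begin{lemma}\label{lem:two}
For each $d$ there is $\delta_d>0$, independent of $k$, with the following property. Let $\nu$ be finitely supported on more than $k$ points of $\R^d$, and let $M$ and $C$ be optimal sets for $\nu$. If distinct $c,c'\in C$ lie in the same Voronoi cell of $M$, then
\[
\max\{s_C(c),s_C(c')\}\ge\delta_d\|c-c'\| .
\]
\end{lemma}

\begin{proof}
Fix a finite set $U$ of unit vectors such that each $x\in\R^d$ satisfies $\ip ux\ge\|x\|/2$ for some $u\in U$. Put $\kappa=|U|$. For $E\in\{M,C\}$ and $e\in E$, let $T_E(e)$ be the set of support points nearest to $e$, and let $w_E(e)$ be its mass. Let
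\[
\gamma(E)=\sup_{y\in\R^d}\int\bigl(\dist(x,E)^2-\|x-y\|^2\bigr)_+\,d\nu(x)
\]
be the greatest gain from inserting one more center.

\emph{Step 1: two estimates.} For $e\in E$ and $\rho>0$,
\begin{gather}
\gamma(E)\le w_E(e)\,s_E(e)^2,\label{eq:swap}\\
\nu\{x\in T_E(e):\|x-e\|\ge\rho\}\le 4\kappa\,\gamma(E)/\rho^2.\label{eq:tail}
\end{gather}
Since $e$ is the centroid of $T_E(e)$, deleting $e$ raises the cost by at most $w_E(e)s_E(e)^2$. Inserting $y$ afterwards gains at least as much as it would have gained before the deletion. So optimality of $E$ gives \eqref{eq:swap}.

For \eqref{eq:tail}, some $u\in U$ satisfies $\ip u{x-e}\ge\rho/2$ on at least a fraction $1/\kappa$ of the mass in question. Inserting $e+\rho u/2$ gains $\rho\ip u{x-e}-\rho^2/4\ge\rho^2/4$ at each such $x$.

\emph{Step 2: $\gamma(M)\le K\gamma(C)$, with $K$ depending only on $d$.}
Map each point of $C$ to a nearest point of $M$, sending $c$ and $c'$ to the same one. As $|C|=|M|$, some $\mu\in M$ is not in the image. The inequality to be proved is invariant under translation and under rescaling of lengths and masses. So in this step assume that $\mu=0$, $s_M(0)=1$ and $w_M(0)=1$. Put $T=T_M(0)$ and $M^-=M\setminus\{0\}$. The choice of $\mu$ gives
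\begin{equation}\label{eq:missed}
\dist(y,M^-)\le\|y\|\qquad(y\in C).
\end{equation}
Let $R=\sqrt{8\kappa}$ and $\varepsilon=1/(4096\kappa R)$. By \eqref{eq:swap}, $\gamma(M)\le1$. By \eqref{eq:tail}, the set $T_0=\{x\in T:\|x\|\le R\}$ has mass at least $1/2$.

We claim that $T_1=\{x\in T_0:\dist(x,C)\le\varepsilon\}$ has mass less than $1/4$. For $x\in T_1$, the triangle inequality and \eqref{eq:missed} give
\[
1-\|x\|\le\dist(x,M^-)\le\|x\|+2\varepsilon,
\]
and so $\|x\|\ge1/4$. If the claim fails, there are $u\in U$ and $S\subset T_1$ of mass $\sigma\ge1/(4\kappa)$ such that $\ip ux\ge1/8$ on $S$. Then $h=\int_Sx\,d\nu$ has norm at least $\sigma/8$.

Reassign the points of $S$ to their nearest centers in $M^-$, and move the center $0$ to $-h$. The cost on $S$ rises by at most
\[
\sigma(4R\varepsilon+4\varepsilon^2)\le8R\varepsilon\sigma=\frac{\sigma}{512\kappa}.
\]
Since $\int_{T\setminus S}x\,d\nu=-h$, the cost on $T\setminus S$ falls by
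\[
2\|h\|^2-(1-\sigma)\|h\|^2\ge\frac{\sigma^2}{64}\ge\frac{\sigma}{256\kappa}.
\]
This contradicts the optimality of $M$ and proves the claim.

Thus $T_0\setminus T_1$ has mass at least $1/4$. Cover the ball of radius $R$ by $H=H(d)$ balls of radius $\varepsilon/2$. One of them contains mass at least $1/(4H)$ of $T_0\setminus T_1$. Inserting its center into $C$ shows that $\gamma(C)\ge3\varepsilon^2/(16H)$. As $\gamma(M)\le1$, we may take $K=16H/(3\varepsilon^2)$.

\emph{Step 3: conclusion.}
Now rescale so that $\|c-c'\|=1$, and let $\delta=\max\{s_C(c),s_C(c')\}$. One of the two points, say $c$, is at distance at least $1/2$ from their common nearest center in $M$. Hence $\dist(c,M)\ge1/2$. Put $w=w_C(c)>0$. By \eqref{eq:swap}, $\gamma(C)\le w\delta^2$.

If $\delta^2\le1/(512\kappa)$, then \eqref{eq:tail} shows that mass at least $w/2$ lies within $1/8$ of $c$. Inserting $c$ into $M$ gains at least $(3/8)^2-(1/8)^2=1/8$ at each of these points. Therefore
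\[
w/16\le\gamma(M)\le K\gamma(C)\le Kw\delta^2 .
\]
In all cases $\delta^2\ge\min\{1/(512\kappa),\,1/(16K)\}$.
\end{proof}

We now construct the replacement. Let $d\ge2$. Choose a simplex with vertices $c_1,\dots,c_{d+1}$ and an interior point $c_0$ such that
\begin{equation}\label{eq:thin}
\max\{\|c_0-c_1\|,\|c_2-c_3\|\}<\delta_d\|c_0-c_2\| .
\end{equation}
It suffices to make the edge $c_2c_3$ much shorter than $c_1c_2$ and to put $c_0$ near $c_1$. Any $d$ of the vectors $c_j-c_0$, $j\ge1$, are linearly independent, and there are $\alpha_j>0$ with $\sum_{j\ge1}\alpha_j(c_j-c_0)=0$. Write $\ell_j=\ell_{c_j}$ and $\Phi=\max_{0\le j\le d+1}\ell_j$.

The function $\sum_{j\ge1}\alpha_j(\ell_j-\ell_0)$ is constant. Evaluating it at $c_0$ shows that it is negative. For $1\le r\le d+1$, the $d$ functions $\ell_j-\ell_0$ with $j\notin\{0,r\}$ form affine coordinates $\xi_1,\dots,\xi_d$ on $\R^d$. At their common zero $o_r$ we thus have $\ell_r<\ell_0$. So near $o_r$,
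\[
\Phi-\ell_0=\max(0,\xi_1,\dots,\xi_d).
\]
It follows that any two Voronoi cells of $\{c_0,\dots,c_{d+1}\}$ with indices other than $r$ meet in a $(d-1)$-dimensional set in every neighborhood of $o_r$.

Let $B$ be a cube containing all $c_j$ and $o_r$ in its interior. Let $W_j$ be the intersection of $B$ with the cell of $c_j$. Since $d+1\ge3$, every pair of indices avoids some $r\ge1$. Hence \emph{$W_i\cap W_j$ has dimension $d-1$ for all $i\ne j$}.

For a polytope $W$, let $V(W)$ be its vertex set and $p(W)$ the mean of its vertices. Define
\[
J_W(\psi)=\sum_{x\in V(W)}\psi(x)-|V(W)|\,\psi(p(W)).
\]
This vanishes on affine functions. If $\psi$ is convex and $h\le\psi$ is affine with $h=\psi$ at $p(W)$, then
\begin{equation}\label{eq:jensen}
0\le\psi-h\le J_W(\psi)\quad\text{on }W.
\end{equation}
Indeed, $\psi-h$ is convex and non-negative, and its values at the vertices sum to $J_W(\psi)$.

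For a positive integer $n$ define two families of equal size, each listed in any order:
\begin{itemize}
\item $P_n$ consists of $n$ copies of each $V(W_j)$, together with $2^d$ copies of $p(B)$;
\item $P_n'$ consists of $n|V(W_j)|$ copies of each $p(W_j)$, together with $V(B)$.
\end{itemize}
Then $P_n'\subset B=\conv P_n$, and the corresponding functional $\Delta$ is
\[
\Delta_n=J_B-n\sum_{j=0}^{d+1}J_{W_j}.
\]
It vanishes on affine functions. The function $\Phi$ is affine on each $W_j$ but not on $B$. By \eqref{eq:jensen}, $\Delta_n(\Phi)=J_B(\Phi)>0$. So $P_n'\not\preceq_kP_n$ for every $n$ and every $k\ge d+2$.

\begin{lemma}\label{lem:rigid}
For every $\eta>0$ there is $n$ such that each finite non-empty $C\subset\R^d$ with $\Delta_n(\phi_C)>0$ has a point within distance $\eta$ of each of $c_0,\dots,c_{d+1}$.
\end{lemma}

\begin{proof}
The constants in $O(\cdot)$ depend only on $B$ and the $c_j$, and not on $C$ or $n$. Estimates for affine functions refer to their coefficients.

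Put $J=\sum_jJ_{W_j}(\phi_C)\ge0$. Let $y_j\in C$ be nearest to $p(W_j)$, and let $h_j=\ell_{y_j}$. By \eqref{eq:jensen}, $0\le\phi_C-h_j\le J$ on $W_j$. So $|h_i-h_j|\le J$ on $W_i\cap W_j$. This set affinely spans the hyperplane $\{\ell_i=\ell_j\}$. Hence there are real numbers $t_{ij}$ with
\[
h_i-h_j=t_{ij}(\ell_i-\ell_j)+O(J).
\]
For distinct $i,j\ge1$, compare gradients in $(h_i-h_0)-(h_j-h_0)=h_i-h_j$. This gives
\[
(t_{i0}-t_{ij})(c_i-c_0)-(t_{j0}-t_{ij})(c_j-c_0)=O(J).
\]
By linear independence, $t_{i0}-t_{j0}=O(J)$. With $t=t_{10}$ we obtain
\[
h_j-h_0=t(\ell_j-\ell_0)+O(J)\qquad\text{for all }j,
\]
and hence $\phi_C=h_0+t(\Phi-\ell_0)+O(J)$ on $B$. The hypothesis on $C$ now reads
\[
nJ<J_B(\phi_C)=t\,J_B(\Phi)+O(J).
\]
For large $n$ this forces $t>0$ and $J/t=O(1/n)$. Consequently
\[
g_j:=(h_j-h_0)/t=\ell_j-\ell_0+O(1/n).
\]

The centers can be recovered from the $g_j$. We have $\nabla g_j=2(y_j-y_0)/t$ and $g_j(y_0)=-\|y_j-y_0\|^2/t$. So $(y_0,t)$ solves the following linear system in $(y,s)\in\R^{d+1}$:
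\[
g_j(y)+\frac s4\|\nabla g_j\|^2=0,\qquad j=1,\dots,d+1 .
\]
When each $g_j$ is replaced by $\ell_j-\ell_0$, the system has the solution $(c_0,1)$, and it is non-singular. To check the latter, suppose that $2\ip{c_j-c_0}y+s\|c_j-c_0\|^2=0$ for all $j$. Summing with the weights $\alpha_j$ gives $s=0$, and then $y=0$.

The coefficients of the two systems differ by $O(1/n)$. Therefore $y_0=c_0+O(1/n)$ and $t=1+O(1/n)$. Finally, $y_j=y_0+t\nabla g_j/2=c_j+O(1/n)$.
\end{proof}

Fix $\eta>0$ so small that the closed $\eta$-balls around the $c_j$ are disjoint and lie in $B$, and that \eqref{eq:thin} stays true when each $c_j$ moves within its ball. Take $n$ from Lemma \ref{lem:rigid}, and put $P=P_n$ and $P'=P_n'$. We show that $P\to P'$ is $k$-preserving in $\R^d$ for every $k$.

Let $\Gamma$ be optimal for $X\subset\R^d$, with $P$ inside one cluster, and let $M$ be its set of centroids. Since $Q_X(\Gamma)>0$, the dataset occupies more than $k$ locations. One Voronoi cell of $M$ contains $P$, and hence $B$. So $\Delta(\phi_M)=0$, and \eqref{eq:gap} gives $F_{X'}(M)=Q_{X'}(\Gamma)$. It remains to show that $M$ is optimal for $X'$.

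Suppose it is not. Consider the mixtures $\nu_t=(1-t)X+tX'$ of the two counting measures. By \eqref{eq:phi},
\begin{equation}\label{eq:mix}
F_{\nu_t}(C)-F_{\nu_t}(M)=F_X(C)-F_X(M)-t\,\Delta(\phi_C).
\end{equation}
The set of $t\in[0,1]$ for which $M$ is optimal is closed and contains $0$. Let $t^*<1$ be its maximum. For $t^*<t<1$, let $C_t$ be optimal for $\nu_t$. It is strictly better than $M$ for $\nu_t$, and no better than $M$ for $X$. So \eqref{eq:mix} gives $\Delta(\phi_{C_t})>0$. By Lemma \ref{lem:rigid}, $C_t$ meets each of the $\eta$-balls.

Each $C_t$ consists of $k$ points of $\conv X$. Along a sequence $t\downarrow t^*$ these sets converge to a set $C$. It is optimal for $\nu_{t^*}$ and contains a point $y_j$ in the ball around each $c_j$. As $t^*<1$, the measure $\nu_{t^*}$ has more than $k$ support points. Both $M$ and $C$ are optimal for it, and $y_0,y_2\in B$ lie in the same cell of $M$. Yet
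\[
\max\{s_C(y_0),s_C(y_2)\}\le\max\{\|y_0-y_1\|,\|y_2-y_3\|\}<\delta_d\|y_0-y_2\| .
\]
This contradicts Lemma \ref{lem:two}, and Theorem \ref{thm:main} is proved. \qed

\section{Examples}\label{sec:examples}

The first example shows that Theorem \ref{thm:main}(a) strictly extends Theorem \ref{thm:JP} for every $k\ge2$, and that the class of preserving replacements changes with each $k$. For $k=2$, examples of this kind separating $\preceq_2$ from the convex order are classical; compare \cite{KM}.

\begin{example}\label{ex:strict}
Identify $\R^k$ with the vectors of $\R^{k+1}$ whose coordinates sum to zero. Let $v_1,\dots,v_{k+1}$ be the orthogonal projections of the standard basis vectors onto this space. Let $P$ consist of $-v_1,\dots,-v_{k+1}$ and $k+1$ copies of $0$. Let $P'$ consist of two copies of each $y_j=v_j/(2k-2)$. Both families have $2k+2$ points and sum zero. For $k=2$, the vertices of a triangle and three copies of its centroid are replaced by two copies of each edge midpoint.

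Let $\phi$ be a maximum of at most $k$ affine functions. One of them attains the maximum at two of the $y_j$, say at $y_1$ and $y_2$. After subtracting it, we have $\phi\ge0$ and $\phi(y_1)=\phi(y_2)=0$. Each of the other $k-1$ points is a convex combination
\[
y_j=\frac1{2k-2}\sum_{i\ne j}(-v_i)+\frac{k-2}{2k-2}\cdot0 .
\]
So $2\phi(y_j)\le\frac1{k-1}\sum_{x\in P}\phi(x)$. Summing over $j\ge3$ gives $P'\preceq_kP$.

On the other hand, the largest of the $k+1$ coordinates sums to $1$ over $P$ and to $k/(k-1)$ over $P'$. So $P'\not\preceq_{k+1}P$.

By Theorem \ref{thm:main}, this replacement is $k$-preserving in every dimension $D\ge k$, but it is not $(k+1)$-preserving even in $\R^k$. It violates the convex order. Hence it is not a composition of centric set transforms, nor a limit of such compositions.
\end{example}

\begin{example}
On the line, Theorem \ref{thm:main} says that for each $k\ge2$ the preserving replacements are exactly those in which $P$ majorizes $P'$. By the theorem of Hardy, Littlewood and P\'olya \cite[Chapter 2]{MOA}, such a $P'$ is obtained from $P$, up to relabeling, by finitely many contractions of a pair towards its midpoint. So centric set transforms generate all preserving replacements on the line. Example \ref{ex:strict} shows that they do not in the plane.
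\end{example}

\begin{example}
Let $P$ consist of $m\ge2$ affinely independent points, and let $k\ge2$ and $d$ be arbitrary. Then $P\to P'$ is $k$-preserving in $\R^d$ if and only if $P'\subset\conv P$ and $\mu(P')=\mu(P)$. Necessity follows from \eqref{eq:always}. Conversely, these conditions make the matrix of barycentric coordinates of $P'$ doubly stochastic.

In particular, the exact range of the factor in Theorem \ref{thm:centric} for such $P$ is $-1/(m-1)\le\lambda\le1$. Contraction along a single axis is unsafe however slight it is: replacing $\pm(1,1)$ by $\pm(1,\lambda)$ is not $k$-preserving for any $\lambda\ne1$.
\end{example}

\section{Final Remarks}\label{sec:final}

Corollary \ref{cor:all} identifies the largest class of replacements for which the conclusion of Theorem \ref{thm:centric} holds in all Euclidean datasets. Any further enlargement must use information about the rest of the data.

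Theorem \ref{thm:main}(c) shows that the dimension alone is such information when $d\ge2$ and $k\ge d+2$. In that range, for $P$ affinely spanning $\R^d$, we have not described exactly which replacements are $k$-preserving in $\R^d$ itself. Condition $(*)$ is necessary, while $P'\preceq_kP$ is sufficient and not necessary. An exact description in this case remains open.

\end{document}
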